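# A SHORT PROOF OF TAKAHASHI'S SHRINKING PROJECTION THEOREMS FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Takahashi's two strong convergence theorems for consistent split feasibility problems. The domain is a Hilbert space in the first theorem and a uniformly convex, smooth Banach space in the second. Both follow from one inequality and one Cauchy sequence argument. No weak or Mosco convergence is used, and no continuity of projections or duality mappings. The target space need only be smooth, strictly convex and reflexive, and the second theorem extends to the endpoint step size.

2020 *Mathematics Subject Classification.* 47H09, 47J25.

*Key words and phrases.* Split feasibility problem, shrinking projection method, metric projection, uniform convexity.

## 1. Introduction

Let $A:E\to F$ be a nonzero bounded linear operator between real Banach spaces, with adjoint $A^*$, and let $C\subset E$ and $D\subset F$ be closed convex sets. The *split feasibility problem*, which goes back to Censor and Elfving [2], asks for a point of
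$$S=C\cap A^{-1}D.$$
We keep this notation throughout and always assume that $S\neq\emptyset$. We write $P_K$ for the metric projection onto a set $K$ and $J_X$ for the duality mapping of a space $X$, and we put
$$Gx=A^*J_F(Ax-P_DAx),\qquad x\in E.$$

Takahashi [10] applied the shrinking projection method of Takahashi, Takeuchi and Kubota [12] to this problem. His paper has two main theorems.

**Theorem 1.1** ([10, Theorem 3.2]). *Suppose that $E$ is a Hilbert space, $F$ is uniformly convex with Fréchet differentiable norm, $0<r\|A\|^2\le2$, and $u_n\to u$ in $E$. Starting from $x_1\in E$ and $C_1=E$, define*
$$\begin{cases}z_n=P_C(x_n-rGx_n),\\ C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}u_{n+1}.\end{cases}\tag{1.1}$$
*Then $x_n\to P_Su$ in norm.*

**Theorem 1.2** ([10, Theorem 3.3]). *Suppose that $E$ and $F$ are uniformly convex and smooth, and $0<r\|A\|^2<1$. Starting from $x_1\in E$ and $C_1=C$, define*
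$$\begin{cases}z_n=x_n-rJ_E^{-1}Gx_n,\\ C_{n+1}=\{z\in C_n:\langle z_n-z,J_E(x_n-z_n)\rangle\ge0\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases}\tag{1.2}$$
*Then $x_n\to P_Sx_1$ in norm.*

Both proofs in [10] use Tsukada's theorem [14] on Mosco convergence, and they identify the limit in different ways. The first needs a fixed point characterization of $S$ from [9], the norm continuity of $J_F$, and the continuity of $P_D$, which is derived from an inequality of Kamimura and Takahashi [4]. The second needs a weakly convergent subsequence, a demiclosedness argument for $I-P_D$, and the Kadec–Klee property.

The method has also been studied for firmly nonexpansive-like and cutter type mappings [1, 3] and for split common fixed point problems [11, 13]. Ma, Wang and Chang [7] allow a smooth, strictly convex and reflexive target space, in a scheme with generalized projections on a 2-uniformly convex and 2-uniformly smooth domain. Zhou, Tan and Li [15] use a Cauchy sequence argument for a scheme with Bregman projections in $p$-uniformly convex, uniformly smooth spaces. Their proof relies on estimates for Bregman distances, a demiclosedness lemma and a strict bound on the step size.

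In this paper, we prove Theorems 1.1 and 1.2 together, under weaker hypotheses. The iterates converge because the sets $C_n$ decrease. Substituting the limit into the definition of $C_{n+1}$ leads to $Gx_n\to0$, and inequality (3.1) below then shows that the limit is a solution. This last step uses only the continuity of a distance function, so all the tools listed above for [10] drop out.

The ingredients are known. Proving convergence first and then substituting the limit is the strategy of Kimura and Takahashi [5], also followed in [10]. The midpoint argument in Lemma 3.1 is the classical one for the existence of nearest points. The two halves of (3.1) occur inside the computations (3.3) and (3.4) of [10], where the residual in Theorem 1.2 is controlled in a similar way; see [6] for Hilbert spaces. Our contribution is to show that these ingredients suffice for both theorems, including the endpoint step sizes.

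## 2. Preliminaries

The arrow $\to$ denotes norm convergence, $\langle x,f\rangle$ is the value of a functional $f$ at $x$, and $d(x,K)=\inf_{k\in K}\|x-k\|$. The function $d(\cdot,K)$ is 1-Lipschitz for every nonempty set $K$.

Uniform convexity of a Banach space is used in its sequential form: for every $\delta\ge0$,
$$\|a_n\|\to\delta,\quad\|b_n\|\to\delta,\quad\|a_n+b_n\|\to2\delta\quad\Longrightarrow\quad a_n-b_n\to0.\tag{2.1}$$

We recall the textbook facts that give meaning to (1.1) and (1.2); see [8]. Uniform convexity implies strict convexity and reflexivity. In a strictly convex, reflexive space, each point $y$ has exactly one nearest point $P_Ky$ in a nonempty closed convex set $K$. A space $X$ is smooth when for each $x\in X$ there is exactly one $J_Xx\in X^*$ with
$$\langle x,J_Xx\rangle=\|x\|^2=\|J_Xx\|^2.$$
This holds in particular when the norm is Fréchet differentiable. The mapping $J_X$ is homogeneous, and it is bijective if $X$ is also strictly convex and reflexive. A Hilbert space is identified with its dual, so that $J_X=I$.

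We need one standard property of nearest points and include its proof.

**Lemma 2.1.** *Let $K$ be a nonempty closed convex subset of a smooth, strictly convex and reflexive Banach space $X$. Let $y\in X$ and $v=y-P_Ky$. Then*
$$\|v\|^2\le\langle y-k,J_Xv\rangle,\qquad\forall k\in K.$$

*Proof.* We may assume that $v\ne0$. The convex set $y-K$ misses the open ball with center $0$ and radius $\|v\|$. By the Hahn–Banach separation theorem, there is $f\in X^*$ with $\|f\|=1$ and $\|v\|\le\langle y-k,f\rangle$ for all $k\in K$. Taking $k=P_Ky$ gives $\langle v,f\rangle=\|v\|$. Hence $J_Xv=\|v\|f$, and the claim follows. □

In a Hilbert space, expanding $\|P_Ky-k\|^2=\|(y-k)-v\|^2$ turns Lemma 2.1 into
$$\|P_Ky-k\|^2+\|y-P_Ky\|^2\le\|y-k\|^2,\qquad\forall k\in K.\tag{2.2}$$

## 3. Main results

In this section $E$ is uniformly convex, and $F$ is smooth, strictly convex and reflexive. For all $x\in E$ and $s\in S$,
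$$\frac{\|Gx\|^2}{\|A\|^2}\le d(Ax,D)^2\le\langle x-s,Gx\rangle.\tag{3.1}$$
The first inequality holds because $\|A^*\|=\|A\|$ and $J_F$ preserves norms. The second is Lemma 2.1 with $K=D$, $y=Ax$ and $k=As$.

**Lemma 3.1.** *Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $E$ containing $S$. Let $u_n\to u$, and let $x_n=P_{C_n}u_n$ for $n\ge2$. Then $\{x_n\}$ converges to a point $p\in\bigcap_nC_n$. If moreover $p\in C$ and $Gx_n\to0$, then $p=P_Su$.*

*Proof.* The numbers $\delta_n=d(u,C_n)$ increase to a limit $\delta\le d(u,S)$. For $n\ge2$,
$$\delta_n\le\|u-x_n\|\le\|u-u_n\|+d(u_n,C_n)\le\delta_n+2\|u-u_n\|,$$
so $\|u-x_n\|\to\delta$. For $m\ge n\ge2$, the midpoint of $x_n$ and $x_m$ lies in $C_n$, and hence
$$2\delta_n\le\|(u-x_n)+(u-x_m)\|\le\|u-x_n\|+\|u-x_m\|.$$
By (2.1), $x_n-x_{m_n}\to0$ for every choice of $m_n\ge n$. Thus $\{x_n\}$ is a Cauchy sequence. Its limit $p$ lies in every $C_n$, and $\|u-p\|=\delta\le d(u,S)$.

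Suppose that $p\in C$ and $Gx_n\to0$, and fix $s\in S$. By (3.1),
$$d(Ap,D)^2=\lim_{n\to\infty}d(Ax_n,D)^2\le\lim_{n\to\infty}\langle x_n-s,Gx_n\rangle=0.$$
So $p\in S$, and $\|u-p\|\le d(u,S)$ gives $p=P_Su$. □

Our first theorem contains Theorem 1.1.

**Theorem 3.2.** *Let $E$ be a Hilbert space and let $F$ be smooth, strictly convex and reflexive. Assume that $S\ne\emptyset$, $0<r\|A\|^2\le2$ and $u_n\to u$ in $E$. Then, for every $x_1\in E$, the iteration (1.1) with $C_1=E$ is well defined and $x_n\to P_Su$.*

*Proof.* Given $x_n$, put $y_n=x_n-rGx_n$, so that $z_n=P_Cy_n$. For $s\in S$, (2.2) and (3.1) give
$$\begin{aligned}\|z_n-s\|^2+\|y_n-z_n\|^2&\le\|y_n-s\|^2\\&=\|x_n-s\|^2-2r\langle x_n-s,Gx_n\rangle+r^2\|Gx_n\|^2\\&\le\|x_n-s\|^2.\end{aligned}\tag{3.2}$$
After squaring, the condition defining $C_{n+1}$ is a continuous affine inequality in $z$, and by (3.2) it holds on $S$. By induction, each $C_n$ is closed, convex and contains $S$, so the iteration is well defined.

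By Lemma 3.1, $x_n\to p\in\bigcap_nC_n$. Since $p\in C_{n+1}$, we have $\|z_n-p\|\le\|x_n-p\|$. Thus $z_n\to p$, and $p\in C$ because $z_n\in C$. For a fixed $s\in S$, (3.2) now yields
$$\|y_n-z_n\|^2\le\|x_n-s\|^2-\|z_n-s\|^2\to0.$$
Hence $y_n\to p$ and $rGx_n=x_n-y_n\to0$. By Lemma 3.1, $p=P_Su$. □

The term $\|y_n-z_n\|^2$ in (3.2) is absent from the corresponding estimate in [10]. Keeping it gives $Gx_n\to0$ even when $r\|A\|^2=2$, which is why we do not need $G$ to be continuous.

Our second theorem contains Theorem 1.2.

**Theorem 3.3.** *Let $E$ be uniformly convex and smooth, and let $F$ be smooth, strictly convex and reflexive. Assume that $S\neq\emptyset$ and $0<r\|A\|^2\le1$. Then, for every $x_1\in E$, the iteration (1.2) with $C_1=C$ is well defined and $x_n\to P_Sx_1$.*

*Proof.* Since $J_E(x_n-z_n)=rGx_n$, we have
$$\langle z_n-z,J_E(x_n-z_n)\rangle=r\langle x_n-z,Gx_n\rangle-r^2\|Gx_n\|^2,$$
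and therefore
$$C_{n+1}=\{z\in C_n:r\|Gx_n\|^2\le\langle x_n-z,Gx_n\rangle\}.\tag{3.3}$$
By (3.1) and induction, each $C_n$ is closed, convex and contains $S$, so the iteration is well defined.

Lemma 3.1 with $u_n=u=x_1$ gives $x_n\to p\in\bigcap_nC_n\subset C$. Taking $z=p$ in (3.3), we obtain $r\|Gx_n\|\le\|x_n-p\|\to0$. By Lemma 3.1, $p=P_Sx_1$. □

Neither bound on $r$ can be enlarged. Take $E=F=C=\mathbb R$, $A=I$, $D=\{0\}$ and $x_1=1$, so that $S=\{0\}$. Then $C_2=(-\infty,1-r/2]$ in (1.1) and $C_2=(-\infty,1-r]$ in (1.2). For $r>2$ and $r>1$, respectively, the first step already discards the only solution.
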